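# Sharp Lipschitz thresholds for Hölder calmness of minimal points when the ordering cone has empty interior

Claude

*Autonomous unpublished manuscript*

**Abstract:** We perturb a subset of an ordered Banach space by adding to the identity a uniformly small map with Lipschitz constant $\lambda$. For the classical infinite-dimensional spaces with their positive cones, we find exactly the values of $\lambda$ for which minimal points are Hölder calm on all sets with an inner containment property of power type. They are $\lambda<1$ in $c_0$, $\lambda\le 1$ in $\ell^p$ and $L^p$ for $1<p<\infty$, and $\lambda<2$ in $\ell^1$ and $L^1$. For any other $\lambda$, every point of every set becomes minimal after an arbitrarily small perturbation. In $\ell^p$, $1<p<\infty$, we settle the question for all nontrivial closed convex pointed cones.

**Keywords:** vector optimization, Hölder calmness, cones with empty interior, Lipschitz perturbations

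## 1. Introduction.

We ask how far the calmness theorems of Bednarczuk (2002a) extend to ordering cones with empty interior. Theorem 3.1 of that paper (see also Bednarczuk, 2002b) concerns a set perturbed with order $q$ whose containment rate grows like $\varepsilon^\alpha$. Under convexity and compactness assumptions it gives calmness of minimal points with order $\min\{q,q/\alpha\}$, but the cone must have interior points. Theorem 5.1 of the same paper is intended to remove this restriction when the dual cone has an equicontinuous base. There $c_0$ is given as an example and $L^p$ is left out. We observe in Remark 2.1 that, except in a trivial case, its hypotheses again force the cone to have interior points.

Without interior points the perturbations have to be restricted. One possibility is to keep the perturbed sets convex, as in the convergence theorems of Miglierina and Molho (2005). We allow nonconvex sets, and consider images of a fixed set under maps $x\mapsto x+h(x)$, where $h$ is uniformly small and $\lambda$-Lipschitz. Calmness then depends on the solvability of the inequality $x\ge h(x)$.

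The contraction principle solves this inequality for $\lambda<1$. This is the range of the Lyusternik–Graves theorem (see Dontchev and Rockafellar, 2014). The theorem of Browder (1965) adds $\lambda=1$ in uniformly convex spaces. Fixed point theorems go no further: by Lin and Sternfeld (1985), the unit ball of any infinite-dimensional Banach space has fixed point free $\lambda$-Lipschitz self-maps for every $\lambda>1$. Such maps may still satisfy $x\ge h(x)$ at some point, so they do not decide our question.

In Theorems 4.1, 5.1 and 5.2 we obtain the following exact ranges.

| Space | Cone | Range of $\lambda$ |
|---|---|---|
| any Banach space $Y$ | $\mathcal K+F=Y$ for some finite-dimensional subspace $F$ | all $\lambda$ |
| $\ell^p$, $1<p<\infty$ | any other cone | $\lambda\le1$ |
| $L^p$, $1<p<\infty$ | positive cone | $\lambda\le 1$ |
| $\ell^1$, $L^1$, self-adjoint trace class | positive cone | $\lambda<2$ |
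| $c_0$ | positive cone | $\lambda<1$ |

Inside the range, sets with the inner containment property of order $\alpha$ have Hölder calm minimal points with order $\min\{q,q/\alpha\}$. Outside it, every point of every set can be made minimal. Thus $L^1$ tolerates twice the constant allowed by the contraction principle, whereas $c_0$ tolerates nothing beyond that principle. To our knowledge, the existence theorem for $\lambda<2$ (Theorem 3.1) and the sharpness of these ranges are new.

Throughout, $Y$ is a real Banach space with closed unit ball $B$, and $\mathcal K\ne\{0\}$ is a closed convex pointed cone in $Y$. We write $x\le y$ for $y-x\in\mathcal K$. The spaces $L^p$ are infinite-dimensional, over a $\sigma$-finite measure, and include $\ell^p$. The trace class is taken over a separable infinite-dimensional Hilbert space. For $A\subset Y$ put
$$Min_A=\{y\in A\mid A\cap(y-\mathcal K)=\{y\}\}.$$
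Let $U$ be a normed space, $u_0\in U$, $\Gamma:U\rightrightarrows Y$ and $M(u)=Min_{\Gamma(u)}$. We use two notions.

(H) $M$ is *Hölder calm* at $(u_0,y_0)$, $y_0\in M(u_0)$, with order $\beta>0$ if there are a neighbourhood $V$ of $y_0$ and $L'>0$ such that, for $u$ near $u_0$,
$$M(u)\cap V\subset M(u_0)+L'\|u-u_0\|^\beta B.$$

(P) $\Gamma$ is a *$\lambda$-perturbation* of $A$, with order $q>0$ and constant $L>0$, if $\Gamma(u)=\{x+h_u(x)\mid x\in A\}$, where for all $x,x'\in A$
$$\|h_u(x)\|\le L\|u-u_0\|^q,\qquad \|h_u(x)-h_u(x')\|\le\lambda\|x-x'\|.$$

Under (P), $\Gamma(u_0)=A$, and $\Gamma$ is upper and lower pseudo-Hölder with order $q$ in the sense of Bednarczuk (2002a).

## 2. Inner containment property

For $\varepsilon>0$ let $A(\varepsilon)=\{y\in A\mid d(y,Min_A)\ge\varepsilon\}$. The containment property (CP) of Bednarczuk (2002a) asks that $A(\varepsilon)+\delta B\subset Min_A+\mathcal K$ for some $\delta=\delta(\varepsilon)>0$. Her weak containment property refers to a base $\Theta^*$ of the dual cone. It asks that for each $y\in A(\varepsilon)$ some $\eta\in Min_A$ satisfy $\theta(y-\eta)\ge\delta$ for all $\theta\in\Theta^*$.

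**Remark 2.1** Suppose that $\Theta^*$ is equicontinuous, say $\|\theta\|\le R$ on $\Theta^*$. For $y,\eta$ as above and $\|b\|\le\delta/R$ we get $\theta(y-\eta+b)\ge0$ for all $\theta\in\Theta^*$. By the bipolar theorem, $y-\eta\in\operatorname{int}\mathcal K$. Hence, if $\operatorname{int}\mathcal K=\emptyset$, the growth condition of Theorem 5.1 of Bednarczuk (2002a) holds only for sets in which minimal points are dense.

We therefore place the balls inside the set instead of inside the cone.

**Definition 2.1** A set $A$ with $Min_A\neq\emptyset$ has the *inner containment property* (ICP), with order $\alpha>0$ and constant $c>0$, if there is $\varepsilon_0>0$ such that for $0<\varepsilon<\varepsilon_0$ and each $y\in A(\varepsilon)$ one can find $z\le y$ with $z+c\varepsilon^\alpha B\subset A$.

For convex bodies this follows from (CP) with a power rate.

**Proposition 2.1** *Let $A$ be a bounded convex set with nonempty interior and $Min_A\ne\emptyset$. If $A(\varepsilon)+c\varepsilon^\alpha B\subset Min_A+\mathcal K$ for small $\varepsilon$, then $A$ has (ICP) with order $\alpha$.*

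**Proof.** Let $z_0+\rho B\subset A$ with $\rho>0$, and let $D=\operatorname{diam}A$. Take $\varepsilon$ so small that $s=c\varepsilon^\alpha/D\le1$. For $y\in A(\varepsilon)$ there is $a\in A$ with $a\le y+s(y-z_0)$. Then $z=(a+sz_0)/(1+s)$ satisfies $z\le y$. By convexity, $A$ contains the ball with centre $z$ and radius $s\rho/(1+s)\ge c\rho\varepsilon^\alpha/(2D)$. ■

## 3. Admissible Lipschitz constants

We call $x$ a *supersolution* of a map $h$ if $x\ge h(x)$.

**Definition 3.1** A number $\lambda\ge0$ is *admissible*, with radius $C>0$, if every $\lambda$-Lipschitz map $h:CB\to B$ has a supersolution. The supremum of the admissible numbers is the *threshold* of $(Y,\mathcal K)$.

The bound on the values of $h$ is essential, since $h(x)=x+k$ with $k\in\mathcal K\setminus\{0\}$ has no supersolution.

We say that $\mathcal K$ has *finite defect* if $\mathcal K+F=Y$ for some finite-dimensional subspace $F$, and *infinite defect* otherwise. Cones with interior points, and all cones in finite-dimensional spaces, have finite defect. This is the compact epi-Lipschitz property for cones (see Borwein, Lucet and Mordukhovich, 2000).

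**Proposition 3.1** *If $\mathcal K+F$ is nonmeagre for some finite-dimensional subspace $F$, then $B\subset\mathcal K+D$ for some closed ball $D$, centred at $0$, of a finite-dimensional subspace. In particular, $\mathcal K$ has finite defect.*

**Proof.** The set $\mathcal K+F$ is the union of the closed sets $\mathcal K+m(B\cap F)$, $m\ge1$. One of them contains a ball $z+rB$, $r>0$. With $F'=F+\mathbb Rz$ we get $rB\subset\mathcal K+(m+\|z\|)(B\cap F')$. ■

The next proposition collects what fixed point theorems give.

**Proposition 3.2**

*(i) Every $\lambda<1$ is admissible.*

*(ii) If $Y$ is uniformly convex, then $\lambda=1$ is admissible.*

*(iii) If $\mathcal K$ has finite defect, then every $\lambda$ is admissible.*

**Proof.** In (i) and (ii) take $C=1$. A fixed point is a supersolution. It exists in (i) by the contraction principle. In (ii) we use the theorem of Browder (1965): a nonexpansive self-map of a nonempty bounded closed convex subset of a uniformly convex Banach space has a fixed point.

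In (iii), take $D$ from Proposition 3.1 and let $C$ be its radius. By symmetry, $B\subset D-\mathcal K$. For a continuous $h:CB\to B$, the multifunction
$$\Phi(x)=\{x'\in D\mid x'\ge h(x)\},\qquad x\in D,$$
has nonempty convex values and closed graph, and $D$ is compact and convex. By the theorem of Kakutani (1941), $x\in\Phi(x)$ for some $x$. ■

We now pass beyond $\lambda=1$ without any compactness. We call the norm a *base norm* for $\mathcal K$ if:

(B1) there is $f\in Y^*$ with $f(k)=\|k\|$ for all $k\in\mathcal K$;

(B2) each $a\in Y$ can be written as $a=a_+-a_-$, with $a_\pm\in\mathcal K$ and $\|a\|=\|a_+\|+\|a_-\|$.

This holds in $L^1$, with $f$ the integral, and in the self-adjoint trace class, with $f$ the trace. It implies $|f(a)|\le\|a\|$ and
$$2\|a_+\|=\|a\|+f(a).\tag{1}$$
Identity (1) was used in $L^1$ by Crandall and Tartar (1980) to relate nonexpansive and order preserving maps. Our maps need not preserve either the order or the integral.

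**Theorem 3.1** *If the norm of $Y$ is a base norm for $\mathcal K$, then every $\lambda<2$ is admissible, with radius $C=2/(2-\lambda)$.*

**Proof.** Let $h:CB\to B$ be $\lambda$-Lipschitz. Put $x_0=0$ and $a_0=h(0)$, and define recursively
$$x_{n+1}=x_n+(a_n)_+\quad(n\ge0),\qquad a_n=h(x_n)-h(x_{n-1})\quad(n\ge1).$$
We show by induction that $x_n\in CB$, so that the recursion is well defined.

Suppose that $x_0,\dots,x_n\in CB$, and let $d_j=\|(a_j)_+\|$. By (B1), $\|x_{j+1}\|=d_0+\dots+d_j$ for $j\le n$. By (1),
$$2d_0\le1+f(a_0),\qquad 2d_j\le\lambda d_{j-1}+f(a_j)\quad(1\le j\le n).$$
We add these inequalities and use $a_0+\dots+a_n=h(x_n)$. This gives
$$2\|x_{n+1}\|\le1+\lambda\|x_n\|+f(h(x_n))\le2+\lambda C=2C,$$
which completes the induction.

Consequently $\sum_j d_j\le C$, and $x_n$ converges to some $x\in CB$. Moreover,
$$x_{n+1}-h(x_n)=\sum_{j=0}^n(a_j)_-\in\mathcal K.$$
Since $h$ is continuous and $\mathcal K$ is closed, $x\ge h(x)$. ■

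## 4. Destabilizing Lipschitz constants

**Definition 4.1** A number $\lambda$ is *destabilizing* if there is a $\lambda$-Lipschitz map $h:Y\to B$ with $h(0)=0$ whose only supersolution is $0$.

It suffices to find such a map with bounded range, because it can be replaced by $x\mapsto h(Rx)/R$. A destabilizing number is not admissible. Indeed, for $k\in\mathcal K$ with $\|k\|=1$, the map $x\mapsto(h(2x)+k)/2$ has no supersolution at all.

Our maps reproduce a far tail of their argument and suppress the rest. Truncations of this kind are used in $L^1$ in the minimal displacement problem (see Goebel and Kirk, 1990). The use of a shift to exclude solutions goes back to Kakutani (1943).

Let $(P_n)_{n\ge1}$ be a 1-unconditional decomposition of $Y$. This means that the $P_n$ are projections, $P_iP_j=0$ for $i\ne j$, $x=\sum_nP_nx$, and
$$\Big\|\sum_n\beta_nP_nx\Big\|\le\sup_n|\beta_n|\,\|x\|$$
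for bounded sequences $(\beta_n)$. The support of $x$ is $\{n\mid P_nx\ne0\}$. Let $Y_0$ be the subspace of finitely supported vectors, and put
$$\sigma_N=\sup\{\|y_1+\dots+y_N\|\mid y_1,\dots,y_N\in B\text{ have disjoint supports}\}.$$

**Proposition 4.1** *Suppose that $Y_0-\mathcal K\ne Y$. Then every $\lambda>2$ is destabilizing. If, in addition, $\sigma_N/N\to0$, then every $\lambda>1$ is destabilizing.*

**Proof.** Let $T_n(x)=\|\sum_{j\ge n}P_jx\|$. Each $T_n$ is 1-Lipschitz, and $T_n(x)$ decreases to $0$ as $n\to\infty$. Let $\chi:[0,\infty)\to[0,1]$ be a Lipschitz function which equals $1$ near $0$ and vanishes on some half-line $[R,\infty)$. Define
$$\tau(x)=\sum_n\chi(T_n(x))P_nx.$$
Then $x-\tau(x)\in Y_0$. For a nonempty set $E$ of indices, unconditionality gives
$$\Big\|\sum_{n\in E}\beta_nP_nx\Big\|\le\sup_{n\in E}|\beta_n|\cdot\max_{n\in E}T_n(x).\tag{2}$$
In particular, $\|\tau(x)\|\le R$.

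To estimate the Lipschitz constant of $\tau$, it is enough to consider pairs $x,x'$ with $\delta=\|x-x'\|$ small, and then to subdivide segments. We have
$$\tau(x')-\tau(x)=\sum_n\chi(T_n(x'))P_n(x'-x)+\sum_n\beta_nP_nx,\tag{3}$$
where $\beta_n=\chi(T_n(x'))-\chi(T_n(x))$. The first sum has norm at most $\delta$. We estimate the second for two choices of $\chi$.

First, let $0<\eta<1$, and let $\chi$ equal $1$ on $[0,\eta]$, vanish on $[1,\infty)$ and be affine in between. Then $|\beta_n|\le\delta/(1-\eta)$, and $\beta_n=0$ unless $T_n(x)\le1+\delta$. By (2), the second sum in (3) has norm at most $\delta(1+\delta)/(1-\eta)$. Thus $\tau$ has Lipschitz constant at most $1+1/(1-\eta)$, which tends to $2$ as $\eta\to0$.

Next, let $\chi_0$ equal $1$ on $[0,1]$, vanish on $[2,\infty)$ and be affine in between. Put
$$\chi(s)=\frac1N\sum_{k=1}^N\chi_0(4^{-k}s),$$
and suppose that $\delta\le1$. The $k$-th summand contributes to $\beta_n$ only if $n$ belongs to
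$$E_k=\{n\mid 4^k-1\le T_n(x)\le2\cdot4^k+1\}.$$
The sets $E_k$ are pairwise disjoint, and $|\beta_n|\le\delta/(N4^k)$ on $E_k$. By (2), each vector $\sum_{n\in E_k}\beta_nP_nx$ has norm at most $3\delta/N$. These vectors have disjoint supports. Thus $\tau$ has Lipschitz constant at most $1+3\sigma_N/N$, which tends to $1$ under the additional assumption.

In either case choose $\chi$ so that the Lipschitz constant of $\tau$ is at most $\lambda-\gamma$, with $\gamma>0$. Take a unit vector $w$ outside the cone $Y_0-\mathcal K$, and put
$$h(x)=\tau(x)+\gamma\min\{\|x\|,1\}\,w.$$
This map is bounded and $\lambda$-Lipschitz, and $h(0)=0$. If $x\ne0$ were a supersolution, a positive multiple of $w$ would belong to $x-\tau(x)-\mathcal K\subset Y_0-\mathcal K$. This is impossible. ■

To reach the endpoint $\lambda=2$ in $\ell^1$ we need an exact computation.

**Proposition 4.2** *Let $0\le\theta\le1$ and $\eta\ge0$, with $\theta+\eta>0$. There is a $(2-\theta)$-Lipschitz map $h:\ell^1\to\ell^1_+$ such that $h(0)=0$, $\|h(x)\|\le\eta+\theta\|x\|$, and $0$ is the only supersolution of $h$ with respect to $\ell^1_+$.*

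**Proof.** For $x\ge0$ let $T_n=\sum_{j\ge n}x_j$ and $m=\eta+\theta T_1$. Define
$$\tau_n(x)=\min\{x_n,(m-T_{n+1})^+\}=\min\{T_n,m\}-\min\{T_{n+1},m\}.$$
Then
$$\sum_{n\ge i}\tau_n(x)=\min\{T_i,m\}\qquad(i\ge1).\tag{4}$$

Increase a single coordinate $x_i$ by $\delta>0$. Then $T_1,\dots,T_i$ increase by $\delta$ and $m$ increases by $\theta\delta$. Hence the $\tau_n$ with $n\ge i$ do not decrease, and those with $n<i$ do not increase. By (4), the first group gains at most $\delta$ in total, while $\sum_n\tau_n$ gains at least $\theta\delta$. So the second group loses at most $(1-\theta)\delta$, and $\tau(x)$ moves by at most $(2-\theta)\delta$ in norm.

Each $\tau_n$ is continuous. Changing one coordinate at a time and applying Fatou's lemma, we see that $\tau$ is $(2-\theta)$-Lipschitz on $\ell^1_+$. Put
$$h(x)=(0,\tau_1(x^+),\tau_2(x^+),\dots).$$
It has the required Lipschitz constant, and the bound on its norm follows from (4).

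Suppose that $x\ge h(x)$ and $x\ne0$. Then $x\ge0$ and $m>0$, so by (4) there is $n$ with $\tau_n(x)>0$. For this $n$ we have $m>T_{n+1}$, whence $\tau_j(x)=x_j$ for all $j>n$. It follows that
$$0<\tau_n(x)\le x_{n+1}\le x_{n+2}\le\cdots,$$
contrary to $x\in\ell^1$. ■

**Remark 4.1** In $\ell^1$ the radius in Theorem 3.1 is optimal up to a factor $2$ for $1\le\lambda<2$. To see this, take $\theta=2-\lambda$, $\eta=0$ and $C<1/(2-\lambda)$. For small nonzero $k\ge0$, the map $h+k$ sends $CB$ into $B$ and has no supersolution.

**Theorem 4.1**

*(i) Let $1<p<\infty$. Let $Y=\ell^p$ with any cone of infinite defect, or $Y=L^p$ with its positive cone. Then every $\lambda\le1$ is admissible and every $\lambda>1$ is destabilizing.*

*(ii) Let $Y$ be $L^1$ or the self-adjoint trace class, with its positive cone. Then every $\lambda<2$ is admissible and every $\lambda\ge2$ is destabilizing.*

*(iii) Let $Y=c_0$ with its positive cone. Then every $\lambda<1$ is admissible and every $\lambda\ge1$ is destabilizing.*

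*(iv) Let $Y$ have a 1-unconditional basis and let $\mathcal K$ have infinite defect, or let $Y$ be an infinite-dimensional Banach lattice with order continuous norm and $\mathcal K$ its positive cone. Then every $\lambda<1$ is admissible and every $\lambda>2$ is destabilizing.*

**Proof.** All assertions on admissibility follow from Proposition 3.2 and Theorem 3.1.

We begin with (iv), where we have to verify the hypothesis of Proposition 4.1. In the case of a basis, let $P_n$ be the coordinate projections. By Proposition 3.1, $Y_0-\mathcal K$ is a countable union of meagre sets. Hence it differs from $Y$.

In the lattice case, choose pairwise disjoint positive unit vectors $e_2,e_3,\dots$. By order continuity, the band generated by $e_n$ is the range of a band projection $P_n$, and $\sum_{n\ge2}P_nx$ converges for every $x$ (see Meyer-Nieberg, 1991). Together with $P_1=I-\sum_{n\ge2}P_n$, these projections form a 1-unconditional decomposition. A vector $v\in Y_0-\mathcal K$ satisfies $P_nv\le0$ for large $n$. Hence $\sum_{n\ge2}2^{-n}e_n\notin Y_0-\mathcal K$.

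In (i), the same decompositions satisfy $\sigma_N\le N^{1/p}$, so the second part of Proposition 4.1 applies.

In (ii), there are positive linear contractions $T:Y\to\ell^1$ and $J:\ell^1\to Y$ such that $TJ=I$ and $Tx\ne0$ for $x\in\mathcal K\setminus\{0\}$. For $L^1(\mu)$, partition the measure space into infinitely many sets $\Omega_n$ of finite positive measure, and put
$$Tx=\Big(\int_{\Omega_n}x\,d\mu\Big)_n,\qquad J\xi=\sum_n\frac{\xi_n}{\mu(\Omega_n)}\mathbf 1_{\Omega_n}.$$
For the trace class, let $T$ take the diagonal in a fixed orthonormal basis, and let $J$ be the diagonal embedding.

Take $h$ from Proposition 4.2 with $\theta=0$ and $\eta=1$. The map $J\circ h\circ T$ is 2-Lipschitz, vanishes at $0$ and has values in $B\cap\mathcal K$. If $x$ is a supersolution, then $x\in\mathcal K$ and $Tx\ge h(Tx)$. Hence $Tx=0$, and so $x=0$.

In (iii), put
$$h(x)=(0,\min\{x_1^+,1\},\min\{x_2^+,1\},\dots).$$
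This map is nonexpansive, with values in $B$. A nonzero supersolution is nonnegative and has a coordinate $x_n>0$. Then $x_j\ge\min\{x_n,1\}$ for all $j\ge n$, contrary to $x\in c_0$. ■

## 5. Hölder calmness of minimal points for cones with possibly empty interiors

We now translate the two kinds of constants into statements on minimal points.

**Theorem 5.1** *Let $\lambda$ be admissible with radius $C$. Let $A$ have (ICP) with order $\alpha$ and constant $c$, and let $\Gamma$ be a $\lambda$-perturbation of $A$ with order $q$ and constant $L$. Then, for $u$ near $u_0$,*
$$M(u)\subset M(u_0)+\Big(L\|u-u_0\|^q+\Big(\frac{3CL}{c}\Big)^{1/\alpha}\|u-u_0\|^{q/\alpha}\Big)B.$$
*In particular, $M$ is Hölder calm with order $\min\{q,q/\alpha\}$ at $(u_0,y_0)$ for every $y_0\in M(u_0)$.*

**Proof.** Put $t=L\|u-u_0\|^q$ and $\varepsilon=(3Ct/c)^{1/\alpha}$. We may assume that $0<\varepsilon<\varepsilon_0$. Let $y=x+h_u(x)\in M(u)$, where $x\in A$. It is enough to show that $x\notin A(\varepsilon)$.

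Suppose otherwise. By (ICP), there is $z\le x$ with $z+3CtB\subset A$. Fix a unit vector $k\in\mathcal K$ and define
$$g(\xi)=\frac{h_u(z-3t\xi)-h_u(x)+tk}{3t},\qquad\xi\in CB.$$
The map $g$ is $\lambda$-Lipschitz and has values in $B$. Let $\xi$ be a supersolution of $g$, and put $x'=z-3t\xi\in A$. Then
$$y-\big(x'+h_u(x')\big)=(x-z)+3t\big(\xi-g(\xi)\big)+tk.$$
The right-hand side belongs to $\mathcal K\setminus\{0\}$, because $\mathcal K$ is pointed. This contradicts the minimality of $y$ in $\Gamma(u)$. ■

For destabilizing constants, no containment condition can give calmness, except where minimal points are locally dense.

**Theorem 5.2** *Let $\lambda$ be destabilizing and let $A\subset Y$ be arbitrary. Put $U=\mathbb R\times Y$, with norm $|t|+\|v\|$, and $u_0=0$. There is a $\lambda$-perturbation $\Gamma$ of $A$, with order $1$ and constant $1$, such that*
$$y\in M(t,ty)\qquad\text{for all }y\in A,\ t>0.$$
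*Consequently, $M$ can be Hölder calm at $(0,y_0)$ only if $A\cap V\subset\operatorname{cl}Min_A$ for some neighbourhood $V$ of $y_0$.*

**Proof.** Take $h$ from Definition 4.1. For $u=(t,v)$ put
$$h_u(x)=t\,h\Big(\frac{v/t-x}{t}\Big)\quad\text{if }t>0,\qquad h_u=0\quad\text{if }t\le0.$$
Then (P) holds with $q=L=1$.

Let $u=(t,ty)$, where $y\in A$ and $t>0$. Since $h_u(y)=0$, we have $y\in\Gamma(u)$. If $x\in A$ and $x+h_u(x)\le y$, then $(y-x)/t$ is a supersolution of $h$, and so $x=y$. Hence $y\in M(u)$. The last assertion follows by letting $t\to0$ in (H). ■

In particular, equicontinuity cannot be dropped from Theorem 5.1 of Bednarczuk (2002a). Let $e$ be a quasi-interior point of the positive cone of $L^p$, $1\le p<\infty$, and use the base $\{\theta\in\mathcal K^*\mid\theta(e)=1\}$. The segment joining $0$ and $e$ has a single minimal point and a linear weak containment rate. Yet Theorem 5.2 applies to it.

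**Example 5.1** Let $A=B$ be the unit ball of $L^p$, $1\le p<\infty$, with the positive cone. Then $Min_A=\{x\le0\mid\|x\|=1\}$. For $y\in A$ put $z=-y^-$ and $r=1-\|z\|$. We have $z\le y$, $z+rB\subset A$, and $\|y^+\|^p\le1-(1-r)^p\le pr$. Hence
$$d(y,Min_A)\le(pr)^{1/p}+r\le3r^{1/p},$$
so (ICP) holds with order $p$.

Consider all $\lambda$-perturbations of $A$ with order $1$. For $p=1$, all of them have calm minimal points, with order $1$, if and only if $\lambda<2$. For $p>1$, all of them have Hölder calm minimal points, with order $1/p$, if and only if $\lambda\le1$.

For $p>1$ the order $1/p$ cannot be improved, however small $\lambda>0$ is. Take disjoint positive unit vectors $e_1,e_2$ with norming functionals $f_1,f_2$. For small $\varepsilon>0$ put
$$h(x)=-2\varepsilon^{p-1}\min\{f_2(x)^+,\varepsilon\}\,e_1.$$
This map is bounded by $2\varepsilon^p$ and has Lipschitz constant at most $2\varepsilon^{p-1}$. The function $-(1-s^p)^{1/p}-2\varepsilon^{p-1}\min\{s,\varepsilon\}$ has its unique minimum on $[0,1]$ at $s=\varepsilon$. Also $|f_1(x)|^p+|f_2(x)|^p\le\|x\|^p$, with equality only on the span of $e_1,e_2$. Therefore $f_1(x+h(x))$ has the unique minimizer
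$$\bar x=-(1-\varepsilon^p)^{1/p}e_1+\varepsilon e_2$$
on $A$. Since $f_1$ is positive, $\bar x+h(\bar x)$ is a minimal point of the perturbed set. It tends to $-e_1$ as $\varepsilon\to0$, and its distance from $Min_A$ is at least $\varepsilon$.

**Example 5.2** In $c_0$ with the positive cone let $N(x)=\|x\|+\sum_n2^{-n}|x_n|$, and consider the convex body
$$A=\{x\mid N(x^+)+N(x^-)\le1\}.$$
Then $Min_A=\{x\le0\mid N(x)=1\}$. For $y\in A$ put $z=-y^-$ and $r=1-N(z)$. We have $z+(r/4)B\subset A$ and $d(y,Min_A)\le2r$, so (ICP) holds with order $1$. All $\lambda$-perturbations of $A$ with order $1$ have calm minimal points if and only if $\lambda<1$.

**Example 5.3** Every number in $[1,2]$ is a threshold. Let
$$Y=\mathbb R\times\ell^2,\qquad\mathcal K=\{(s,\xi)\mid\xi\ge0,\ \|\xi\|_2\le s\}.$$
The coordinates of $\xi$ tend to zero uniformly on compact sets. Hence no sum of $\mathcal K$ and a compact set contains $B$, and by Proposition 3.1 the cone has infinite defect. By Theorem 4.1(i), the threshold for the Hilbert norm $\|\cdot\|$ equals $1$.

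Let $f(s,\xi)=s$, and put
$$\|a\|_*=\min\{f(b)+f(b')\mid a=b-b',\ b,b'\in\mathcal K\}.$$
The minimum is attained by weak compactness. For $a=(s,\xi)$ we have $\|a\|/\sqrt2\le\|a\|_*\le|s|+2\|\xi\|_2$. Thus $\|\cdot\|_*$ is an equivalent norm, and it is a base norm for $\mathcal K$. By Theorem 3.1, its threshold is at least $2$.

If two norms satisfy $\|\cdot\|'\le\|\cdot\|''\le D\|\cdot\|'$, then Lipschitz constants, and hence thresholds, differ by a factor of at most $D$. The threshold of $(1-t)\|\cdot\|+t\|\cdot\|_*$ is therefore continuous in $t\in[0,1]$, and it takes every value in $[1,2]$.

The last example shows that the threshold depends on the norm, and not only on the topology and the order. For a general infinite-dimensional Banach lattice with order continuous norm, Theorem 4.1 places it in $[1,2]$, but we do not have a formula for it.
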